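# Limits of Event-Triggered Federated Learning With Non-Negligible Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In event-triggered federated learning, a device uploads its model only when it differs from its previous upload by more than a threshold. The known convergence rates for this scheme need thresholds that are negligible relative to the step size. If the gradient noise has a bounded density, the fraction of skipped uploads then tends to zero. We study larger thresholds, for smooth strongly convex problems with independent samples and a server that broadcasts in every round. First, with thresholds proportional to the step size, the algorithm has limiting root-mean-square error $O(1/n)$ on $n$ heterogeneous devices. This needs a smooth noise density and a smallness condition on the thresholds that does not involve $n$. An example shows that the order $1/n$ is sharp. Second, if the server broadcasts a running average, constant step sizes and constant thresholds give almost-sure convergence to the exact optimum. It suffices that, on a large enough ball around the optimum, near-ties in the trigger are rare and each threshold is below the step size times the circumradius of the gradient noise. Third, we construct problems on which every server rule fails once a threshold exceeds this value. Finally, under additional smoothness and suitable server gains, we prove a central limit theorem for constant thresholds and bound the loss of efficiency from both sides.

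**Index Terms**—Federated learning, event-triggered communication, lower bounds, reversible Markov chains, stochastic approximation.

## I. INTRODUCTION

Federated learning (FL) trains one model from data that stay on $n$ edge devices. Device $j$ draws samples $\xi_j$ from its own distribution and has loss $f_j(w)=\mathbb E f_j(w,\xi_j)$. A server coordinates the search for

$$w^*=\arg\min_{w\in\mathbb R^m} f(w),\qquad f=\frac1n\sum_{j=1}^n f_j. \tag{1}$$

He, Yi, Zhao, Johansson and Gupta [1] proposed a simple way to reduce the traffic. Each device takes one stochastic gradient step of size $\eta(t)$ from the broadcast model. It uploads the result only if this is more than $\mu_j(t)$ away from its previous upload, and the server averages the latest uploads. Their convergence results need summable thresholds. Their rates and central limit theorem need $\mu_j(t)=o(\eta(t))$.

In that regime the trigger eventually does almost nothing. If the stochastic gradient has a bounded density, device $j$ is silent in round $t$ with probability $O((\mu_j(t)/\eta(t))^m)\to0$. To skip a fixed fraction of the uploads, one needs thresholds of order at least $\eta(t)$.

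For thresholds $c\eta(t)$ and an $s$-strongly convex loss, a perturbation argument only places the limit within $c/s$ of $w^*$. Without noise this is sharp for every $n$, since identical devices stop uploading as soon as $\|\nabla f\|\le c$. We show that gradient noise removes most or all of this error, and we find the limits of the effect.

### A. Related Work

The closest algorithms also reuse the last upload and discard the skipped sample. Censored stochastic gradient descent [2] obtains exact convergence with growing batches and decaying thresholds. The triggers of [3] are designed to cancel the sampling noise. A fixed gradient threshold appears in [4], where staleness is studied through a delay differential equation model. For related compressed methods, small batches can prevent convergence, and momentum is a remedy [5].

Another family keeps the unsent information, in a local model [6] or an error-feedback memory [7]. Moayedikia [8] recently showed that losing part of this memory shifts the averaged estimate, and identified the shift through a frozen Markov chain. Our devices lose all unsent information, and we make no claim to outperform methods that keep it. To our knowledge, neither the $1/n$ law below nor exact convergence with constant thresholds and a fixed batch was known for the rule of [1].

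Several of our tools are borrowed. Proposition II.1 is the detailed-balance argument for Metropolis chains [9], and the covariance comparison is in the spirit of Peskun [10]. The reset words of Appendix C come from coupling from the past [11]. The $1/n$ expansion follows the pattern of refined mean-field bounds [12]. Feeding an averaged iterate back into stochastic approximation goes back to Bather [13], and Appendix E uses the Polyak–Juditsky decomposition [14].

### B. Contributions

- For the algorithm of [1], with server threshold zero and device thresholds $c_j\eta(t)$, we improve the error bound from $c/s$ to $O(1/n)$. The noise must have a smooth density and the $c_j$ must be moderate (Theorem II.1).
- We give an example whose bias has order exactly $1/n$, and compute its leading coefficient for small thresholds (Theorem II.2).
- We show that, under a condition on near-ties, averaging at the server permits constant thresholds up to the circumradius of the noise (Theorem II.3). No server rule can move this limit in general (Theorem II.4).
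- We obtain the limit distribution for constant thresholds and a lower bound on its covariance (Theorem II.5).

### C. Notations and Paper Outline

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and $B(x,a)$ is a closed ball. A bar denotes an average over devices. The *circumradius* of a probability law is the radius of the smallest closed ball containing its support, or $\infty$ if there is none. The center of that ball is the *circumcenter*. $\mathcal F_t$ is generated by the samples up to round $t$.

*Paper outline:* Section II states the results, Section III evaluates them on examples, and Section IV concludes. The proofs are in the Appendix.

## II. MAIN RESULTS

### A. Event-Triggered FL Algorithm

Write $g_j(w,\xi)=\nabla f_j(w,\xi)$. Thresholds have the form $\mu_j(t)=c_j\eta(t)$, where the constants $0\le c_j\le c$ need not be coordinated and $c>0$.

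**Algorithm 1.** Start from a deterministic $z(0)$. In round $t=1,2,\dots$:

1. Device $j$ computes $w_j(t)=z(t-1)-\eta(t)g_j(z(t-1),\xi_j(t))$.
2. If $t=1$ or $\|w_j(t)-\hat w_j(t-1)\|>\mu_j(t)$, it uploads and sets $\hat w_j(t)=w_j(t)$. Otherwise $\hat w_j(t)=\hat w_j(t-1)$.
3. The server forms $w_a(t)=\frac1n\sum_j\hat w_j(t)$ and broadcasts $z(t)=(1-\gamma(t))z(t-1)+\gamma(t)w_a(t)$.

The choice $\gamma\equiv1$ is the algorithm of [1] with server threshold zero. The choice $\gamma(t)=1/t$ broadcasts the running average of $w_a$, which [1] uses only as an output. The effective step size is $\gamma(t)\eta(t)$.

**Assumption II.1:** The samples $\xi_j(t)$ are independent over $j$ and $t$, and identically distributed over $t$. The loss $f$ is $s$-strongly convex. For all $j,w,w'$,

$$\mathbb E g_j(w,\xi_j)=\nabla f_j(w),\quad \|g_j(w,\xi_j)-\nabla f_j(w)\|_2\le\sigma,\quad \|g_j(w,\xi_j)-g_j(w',\xi_j)\|_2\le L\|w-w'\|.$$

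Independence and mean-square smoothness strengthen the assumptions of [1]. The differences between the local losses are not otherwise restricted.

Let $\mathcal T_j(x,y)=y$ if $\|y-x\|>c_j$, and $\mathcal T_j(x,y)=x$ otherwise. This is the upload rule, with held value $x$ and fresh value $y$. Our positive results rest on the following property.

**Proposition II.1:** If $X,Y$ are independent with a common law $\pi$, then $(X,\mathcal T_j(X,Y))$ is exchangeable. In particular, $\mathcal T_j(X,Y)$ has law $\pi$.

*Proof:* On the event $\|X-Y\|>c_j$, the pair is $(X,Y)$. Swapping $X$ and $Y$ preserves both this event and their joint law. On the complement, the pair is $(X,X)$. ∎

Thus, for independent and identically distributed inputs, the held value is a reversible Markov chain with exactly the law of a fresh input, however skewed that law is. For an independent copy $\xi_j'$ of $\xi_j$, define

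$$r_j(w)=\mathbb P\big(\|g_j(w,\xi_j)-g_j(w,\xi_j')\|>c_j\big).$$

### B. Convergence in Expectation

When $\gamma\equiv1$, the broadcast model moves on the same scale as the thresholds. This couples the devices and breaks the symmetry in Proposition II.1. The next two theorems measure the resulting error.

**Assumption II.2:**

1. $\gamma\equiv1$, $0<\eta(t)\to0$, $\sum_t\eta(t)=\infty$, and $\eta(t+1)/\eta(t)\to1$.
2. Each $g_j(w,\xi_j)$ has a $C^2$ density $p_{j,w}$. This density and its first two derivatives are bounded by a constant $M$, uniformly in $j,w$.
3. There are $q_0,q_1$ with $2q_0+3cq_1<1$ such that, for all $j,w,x$,
$$\int_{B(x,c_j)}p_{j,w}\le q_0,\qquad \int_{B(x,c_j)}\|\nabla p_{j,w}\|\le q_1 .$$

Given 2), condition 3) holds for all sufficiently small $c$, independently of $n$.

**Theorem II.1:** Let Assumptions II.1 and II.2 hold, and let $r(t)$ be the expected fraction of devices that upload in round $t$. Then

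$$\limsup_{t\to\infty}\mathbb E\|z(t)-w^*\|^2\le\frac{C}{n^2},\qquad \limsup_{t\to\infty}\Big|r(t)-\frac1n\sum_j r_j(w^*)\Big|\le\frac C{\sqrt n},$$

where $C$ depends only on $m,s,L,\sigma,c,M,q_0,q_1$.

*Proof sketch:* In units of $\eta(t)$, each held value follows the reversible chain, shifted in every round by the server's step. Near $w^*$ this step has size $n^{-1/2}$. Its linear effect does not move the equilibrium, so only an effect of order $1/n$ remains. See Appendix A. ∎

**Theorem II.2:** Let $m=1$, $f_j(w,\xi)=\frac12(w-\xi)^2$ and $c_j=c$ for all $j$. Let every sample have the same smooth, compactly supported density $p$ with mean zero, so that $w^*=0$. Put $J=\int y\,p'(y)^2dy$. There are $c_0,C>0$, depending only on $p$, such that under Assumption II.2 1), for $c\le c_0$ and $n\ge c^{-2}$,

$$\limsup_{t\to\infty}\Big\|z(t)+\frac{2Jc^3}{3n}\Big\|_2\le\frac{Cc^4}{n}.$$

Consequently, if $J\ne0$ and $c$ is small enough, then $\liminf_t\mathbb E z(t)^2\ge J^2c^6/(9n^2)$, and the order of the error bound in Theorem II.1 is sharp.

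*Proof sketch:* We evaluate the second-order term of the preceding proof. It comes from the correlation between a device's held value and its own contribution to the server's step. See Appendix B. ∎

### C. Almost-Sure Convergence

The bias in Theorem II.2 disappears if the broadcast model moves slowly relative to the thresholds. Let $R_j(w)$ be the circumradius of the law of $g_j(w,\xi_j)$.

**Assumption II.3:** $\eta(t)\equiv\eta>0$, so the thresholds $\mu_j=c_j\eta$ are constant, and $\gamma(t)=t^{-\nu}$ with $\nu\in(1/2,1]$. There are a constant $M$ and a closed ball $\mathcal W$, centered at $w^*$ and of radius greater than $c/s$, such that for all $j$ and $w\in\mathcal W$:

1. $c_j<R_j(w)$;
2. $\mathbb P\big(\big|\,\|g_j(w,\xi_j)-g_j(w,\xi_j')\|-c_j\big|\le\epsilon\big)\le M\epsilon$ for all $\epsilon>0$.

Condition 2) says that near-ties are rare. It holds, for example, when the stochastic gradients have uniformly bounded densities.

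**Theorem II.3:** Under Assumptions II.1 and II.3, $z(t)\to w^*$ almost surely. The probability that device $j$ uploads in round $t$ tends to $r_j(w^*)$.

*Proof sketch:* Below the circumradius, certain finite strings of samples force an upload whatever the device holds. The held value therefore forgets its past, and Proposition II.1 makes it asymptotically unbiased. See Appendix C. ∎

**Remark II.1:** If the noise is unbounded at every $w$, condition 1) allows any constant thresholds. Subject to 2), the limiting upload rate can then be made arbitrarily small. The server need not know the thresholds.

**Remark II.2:** Condition 2) can fail for finite data sets. It can be dropped if device $j$ redraws its threshold independently and uniformly from $[c_j\eta/2,c_j\eta]$ in every round, with $c_j>0$. Proposition II.1 holds conditionally on the threshold, and near-ties have probability $O(\epsilon)$. The proof of Theorem II.3 is otherwise unchanged, with $r_j$ averaged over the threshold.

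Next we show that condition 1) cannot be relaxed by a better server. A *server rule* makes each $z(t)$ a measurable function of an independent random seed and of the values, senders and times of the uploads so far.

**Theorem II.4:** Let $f_j(w,\xi)=\frac12\|w-\xi\|^2$, and let the devices follow steps 1 and 2 with a constant $\eta>0$. Suppose that the data law $\pi$ of device 1 has circumradius $R\in(0,c_1)$ and that its support contains its circumcenter. Then there is a law $\pi'$ with the same circumradius such that no server rule gives $z(t)\to w^*$ almost surely under both $\pi$ and $\pi'$. The other devices have the same laws in both problems. If $\pi$ has a bounded density, so does $\pi'$.

*Proof sketch:* Once the broadcasts settle, samples near the circumcenter are never uploaded. They can be moved without the server noticing. See Appendix D. ∎

**Remark II.3:** Every compact convex set contains its circumcenter. For these quadratic problems with bounded densities and convex supports, Theorems II.3 and II.4 therefore identify $\eta R$ as the exact limit on a constant threshold. We do not treat the boundary value itself.

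### D. Asymptotic Distribution

Let $Y_j,Y_j'$ be independent copies of $g_j(w^*,\xi_j)$, with covariance $S_j$. Let $\chi_j(0),\chi_j(1),\dots$ be the stationary chain obtained by applying $\mathcal T_j$ to such copies. Define

$$\Gamma_j=S_j+2\sum_{k\ge1}\operatorname{Cov}(\chi_j(0),\chi_j(k)),\qquad N_j=\mathbb E\big[(Y_j-Y_j')(Y_j-Y_j')^{\top}1_{\{\|Y_j-Y_j'\|\le c_j\}}\big].$$

**Theorem II.5:** Let Assumptions II.1 and II.3 hold with $\nu\in(3/4,1)$. Suppose that $\nabla f(w)=H(w-w^*)+O(\|w-w^*\|^2)$, where $H=\nabla^2f(w^*)$. Then

$$\sqrt T\Big(\frac1T\sum_{t=1}^Tz(t)-w^*\Big)\xrightarrow{d}N\Big(0,\ \frac1{n^2}\sum_jH^{-1}\Gamma_jH^{-1}\Big).$$

Moreover, $\Gamma_j\succeq S_j+N_j$. If $\kappa_j=\sup_x\mathbb P(Y_j\in B(x,c_j))<1/2$, then also $\Gamma_j\preceq S_j+N_j/(1-2\kappa_j)$.

*Proof sketch:* The effective gradient noise can be replaced by the stationary chains, whose transition operators are positive semidefinite. See Appendix E. ∎

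**Remark II.4:** The efficient covariance in [1] has $S_j$ in place of $\Gamma_j$. Constant thresholds thus keep the $\sqrt T$ rate, but lose efficiency whenever some $N_j\neq0$. For scalar noise with a smooth density and small thresholds, the loss has order $c_j^3$, whereas the skipped fraction has order $c_j$.

## III. EXAMPLES

The values below are computed from the theorems.

### A. Mean Estimation

For scalar standard normal noise and $c_j=0.45$, we may take $q_0=0.348$ and $q_1=0.218$. Assumption II.2 3) then holds, and a large network skips about one quarter of its uploads.

For Theorem II.2, take $p(y)=\frac13\varphi(y-2)+\frac23\varphi(y+1)$, where $\varphi$ is a smooth even density supported in $[-1,1]$. This has mean zero and $J=-\frac29\int(\varphi')^2\ne0$.

### B. Linear Regression

In the example of [1, Sec. III-A], the gradient noise of each device is a vector of length $2\sqrt5$ times either a standard normal or a uniform variable on $[-1,1]$. Write $c_j=2\sqrt5\,\theta_j$ with $\theta_j>0$. Theorems II.3 and II.5 allow every $\theta_j$ at the normal devices and every $\theta_j<1$ at the uniform ones.

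A uniform device uploads at rate $(1-\theta_j/2)^2$, so it can skip almost three quarters of the rounds. A normal device with $\theta_j=0.45$ skips about one quarter. It has $N_j\preceq0.017S_j$ and $\kappa_j<0.348$, so its contribution to the covariance grows by less than 6%. Discarding one quarter of its samples blindly would raise that contribution by 33%.

## IV. CONCLUSIONS AND FUTURE WORK

We analyzed the trigger of [1] at the scale where it saves a fixed fraction of uploads. For smooth noise and moderate thresholds, the original server leaves a worst-case error of order $1/n$. An averaging server removes the error up to the circumradius of the noise, and no server can go further in general. It remains open how the original server behaves when Assumption II.2 3) fails, and what changes when the broadcasts are also triggered.

## APPENDIX

Put $\hat g_j(t)=(z(t-1)-\hat w_j(t))/\eta(t)$, $\hat g=\frac1n\sum_j\hat g_j$ and $\alpha(t)=\gamma(t)\eta(t)$. Algorithm 1 gives

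$$z(t)=z(t-1)-\alpha(t)\hat g(t),\qquad \|\hat g_j(t)-g_j(z(t-1),\xi_j(t))\|\le c_j. \tag{2}$$

### A. Proof of Theorem II.1

Constants $C$ depend only on the parameters listed in the theorem.

*Step 1: The frozen system.* Fix $w$ and put $G=\nabla f(w)$. Let $Y_j(k)$ be independent copies of $\nabla f_j(w)-g_j(w,\xi_j)$, with centered law $\pi_j$ and density $p_j$. From an arbitrary initial state $(x_j(1))_j$, define

$$u_j(k)=\mathcal T_j(x_j(k),Y_j(k)),\qquad v(k)=\bar u(k)-G,\qquad x_j(k+1)=u_j(k)-v(k). \tag{3}$$

Always $\|u_j(k)-Y_j(k)\|\le c$. We will find $\lambda'<1$, independent of $n$, such that for all sufficiently large $K$, all $w$ and all initial states,

$$\|\mathbb Ev(K)+G\|\le\lambda'\|G\|+C/n. \tag{4}$$

We will have $\lambda'\ge1/2$. Since $\|\mathbb E\bar u\|\le c$, we may assume $\|G\|\le2c$. In Steps 3 and 4, $o(1)$ is a bounded term that tends to zero as $k\to\infty$, uniformly in such $w$ and in the initial state.

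*Step 2: Smoothing.* Let $P_j\phi(x)=\mathbb E\phi(\mathcal T_j(x,Y_j))$. Proposition II.1 gives $\pi_jP_j=\pi_j$, and

$$P_j\phi(x)=\pi_j\phi+\int_{\|y\|\le c_j}[\phi(x)-\phi(x+y)]\,p_j(x+y)\,dy. \tag{5}$$

Differentiating in $x$ shows that, for $C^1$ Lipschitz functions,

$$\operatorname{Lip}(P_j\phi)\le\rho\operatorname{Lip}(\phi),\qquad \rho=2q_0+cq_1<1.$$

Let $\psi_{j,i}=P_j^i\,\mathrm{id}$. Let $a_i$ and $b_i$ be the suprema over $j,w,x$ of the norms of its first and second derivatives. Let $q_2=M\operatorname{vol}B(0,c)$. Since $\psi_{j,1}(x)=-\int_{\|y\|\le c_j}y\,p_j(x+y)\,dy$, differentiating (5) gives

$$a_1\le cq_1,\quad b_1\le cq_2,\quad a_{i+1}\le\rho a_i,\quad b_{i+1}\le2q_0b_i+(4q_1+cq_2)a_i. \tag{6}$$

Hence $\sum_ib_i\le C$ and $\Lambda:=\sum_{i\ge1}a_i\le cq_1/(1-\rho)<1/2$. Put $\lambda=\Lambda/(1-\Lambda)<1$.

*Step 3: Fluctuations.* Let $\phi=(\phi_j)$ be a family of $C^1$ functions with Lipschitz constant $\ell$ and $\pi_j\phi_j=0$. Write $\phi[u]=\frac1n\sum_j\phi_j(u_j)$ and $\phi^i=(P_j^i\phi_j)$. Telescoping with (3) gives

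$$\phi[u(k)]=\sum_{i=0}^{k-2}D_i+\sum_{i=1}^{k-1}\Big(\phi^i[u(k-i)-v(k-i)]-\phi^i[u(k-i)]\Big)+\phi^{k-1}[u(1)], \tag{7}$$

where $D_i=\phi^i[u(k-i)]-\phi^{i+1}[x(k-i)]$.

Given the past, $D_i$ is an average of $n$ independent centered terms. Therefore $\mathbb ED_i=0$ and $\|D_i\|_2\le(\sigma+c)\rho^i\ell/\sqrt n$. The last term of (7) has $L^2$ norm at most $(2\sigma+c)\rho^{k-1}\ell$, because $\pi_j\phi_j^{k-1}=0$.

Taking $\phi_j=\mathrm{id}$ yields

$$\|\bar u(k)\|_2\le Cn^{-1/2}+\sum_{i=1}^{k-1}a_i\big(\|G\|+\|\bar u(k-i)\|_2\big)+o(1).$$

By Lemma A.3,

$$\|\bar u(k)\|_2\le\lambda\|G\|+Cn^{-1/2}+o(1). \tag{8}$$

Put $\varepsilon=\|G\|+n^{-1/2}$. Then $\|v(k)\|_2\le C\varepsilon+o(1)$. Substituting this into (7), and using (3), gives for every family as above

$$\|\phi[u(k)]\|_2+\|\phi[x(k)]\|_2\le\ell\,(C\varepsilon+o(1)). \tag{9}$$

*Step 4: The mean.* Let $\Delta_i(k)=\psi_i[u(k)-v(k)]-\psi_i[u(k)]$, where $\psi_i=(\psi_{j,i})_j$. Taking expectations in (7) gives

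$$\mathbb E\bar u(k)=\sum_{i=1}^{k-1}\mathbb E\Delta_i(k-i)+o(1). \tag{10}$$

Let $A_i=\frac1n\sum_j\pi_j\nabla\psi_{j,i}$, so that $\|A_i\|\le a_i$. Taylor's formula gives

$$\|\Delta_i+(\nabla\psi_i)[u]\,v\|\le b_i\|v\|^2/2.$$

Apply (9) to the matrix functions $\nabla\psi_{j,i}-\pi_j\nabla\psi_{j,i}$. The Cauchy–Schwarz inequality then gives

$$\|\mathbb E\Delta_i(k)+A_i\mathbb Ev(k)\|\le Cb_i(\varepsilon^2+o(1)). \tag{11}$$

From (10), (11) and Lemma A.3,

$$\|\mathbb E\bar u(k)\|\le\lambda\|G\|+C\varepsilon^2+o(1).$$

If the term $Cn^{-1/2}$ in (8) is at most $(1-\lambda)\|G\|/2$, we use (8). Otherwise $\varepsilon^2\le C/n$, and we use the last display. This proves (4) with $\lambda'=(1+\lambda)/2$.

*Step 5: Return to the algorithm.* Fix $n$ and $K$, let $t\to\infty$, and put $w=z(t)$. For $\tau=t+k$ with $1\le k\le K$, define

$$X_j(k)=\nabla f_j(w)+\frac{\hat w_j(\tau-1)-z(\tau-1)}{\eta(\tau)},\qquad \tilde Y_j(k)=\nabla f_j(w)-g_j(z(\tau-1),\xi_j(\tau)),$$

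and $U_j(k)=\mathcal T_j(X_j(k),\tilde Y_j(k))$. Algorithm 1 gives $-\hat g(\tau)=\bar U(k)-G$ and

$$X_j(k+1)=U_j(k)+\hat g(\tau)+\Big(\frac{\eta(\tau)}{\eta(\tau+1)}-1\Big)(\hat g(\tau)-\hat g_j(\tau)).$$

By Lemma A.1, the last term and $z(\tau-1)-w$ tend to zero in $L^2$. Run (3) from $x_j(1)=X_j(1)$, using the samples $\xi_j(t+k)$. Then $\tilde Y_j-Y_j\to0$ in $L^2$.

Suppose that $X_j(k)-x_j(k)\to0$ in probability. Given the past, $\|Y_j(k)-x_j(k)\|$ lies within $\epsilon\le1$ of $c_j$ with probability at most $C\epsilon$, since the density is bounded. The two upload decisions thus agree with probability tending to one, and $U_j(k)-u_j(k)\to0$ in probability. The convergence also holds in $L^2$, because $\|U_j-u_j\|\le2c+\|\tilde Y_j-Y_j\|$. Induction on $k$ gives $\hat g(t+K)+v(K)\to0$ in $L^2$.

Now let $F$ be any $s$-strongly convex function with Lipschitz gradient and minimizer $w^\circ$. Suppose that, for all $w$ and all initial states,

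$$\|\mathbb Ev(K)+\nabla F(w)\|\le\lambda'\|\nabla F(w)\|+\delta. \tag{12}$$

Put $E(\tau)=\mathbb EF(z(\tau))-F(w^\circ)$. For $\tau=t+K$, smoothness, the coupling and (12) give

$$\frac{E(\tau)-E(\tau-1)}{\eta(\tau)}\le\mathbb E[\nabla F(z(t))^\top v(K)]+o(1)\le-s(1-\lambda')E(\tau-1)+\frac{\delta^2}{2(1-\lambda')}+o(1).$$

Here we used $\|\nabla F\|^2\ge2s(F-F(w^\circ))$ and $E(t)-E(\tau-1)\to0$. Since $\sum\eta=\infty$,

$$\limsup_t\|z(t)-w^\circ\|_2\le\frac{\delta}{s(1-\lambda')}. \tag{13}$$

Taking $F=f$ and using (4) proves the first assertion.

For the second, the function $x\mapsto\mathbb P(\|Y_j-x\|>c_j)$ is $q_1$-Lipschitz and has $\pi_j$-mean $r_j(w)$. By (9), for large $K$ the frozen system has expected upload fraction within $C\varepsilon$ of $\frac1n\sum_jr_j(w)$. This is trivial when $\|G\|>2c$. Bounded densities and Chebyshev's inequality give, for $\epsilon\le1$,

$$|r_j(w)-r_j(w^*)|\le C\epsilon+C\|w-w^*\|^2/\epsilon^2.$$

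Take $\epsilon=n^{-1/2}$. The coupling and the first assertion complete the proof. ∎

### B. Proof of Theorem II.2

We use the notation of Appendix A, with $G=w$ and $Y_j=\xi_j$. Implied constants depend only on $p$. For small $c$ we may take $q_0,q_1,q_2=O(c)$, so Assumption II.2 holds and the constants in (8), (9) and (11) are uniform in $c$. We take $k$ large enough to absorb all $o(1)$ terms.

Since $\psi_1(x)=-\int_{-c}^cy\,p(x+y)\,dy$, we have, uniformly in $x$,

$$\psi_1^{(l)}(x)=-\tfrac23c^3p^{(l+1)}(x)+O(c^4),\qquad l=1,2,3. \tag{14}$$

Thus $a_1,b_1=O(c^3)$. The recursions in (6) give $\sum_{i\ge2}(a_i+b_i)=O(c^4)$. Put $w^\circ=-2Jc^3/(3n)$.

*Case 1: $|G|\le n^{-1/2}$.* Let $\phi$ be centered and $\ell$-Lipschitz. Given the past, the differences $\phi(u_j)-\phi(Y_j)$ are independent, bounded by $c\ell$, and have means $P\phi(x_j)$. Since $\operatorname{Lip}(P\phi)=O(c\ell)$, (9) gives

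$$\|\phi[u]-\phi[Y]\|_2=O(c\ell n^{-1/2}).$$

In particular, $v=\bar Y-G+e$ with $\|e\|_2=O(cn^{-1/2})$. Taking $\phi=\psi_1'-A_1$ gives

$$\mathbb E\big[(\psi_1'[u]-A_1)v\big]=\frac1n\mathbb E[Y_1\psi_1'(Y_1)]+O(c^4/n)=-w^\circ+O(c^4/n).$$

The last equality uses (14) and $\int ypp''=-J$.

The Taylor remainder $|\Delta_1+\psi_1'[u]v|$ is at most $Zv^2$, where $Z=\sup_{0\le\theta\le1}|\psi_1''[u-\theta v]|$. The function $y\mapsto\int p(x)p''(x+y)\,dx$ is even, so $\pi\psi_1''=0$. By (9) and (14), $\|Z\|_2=O(c^3n^{-1/2})$, and $Z=O(c^3)$ pointwise. Since $\|(\bar Y-G)^2\|_2=O(1/n)$ and $n\ge c^{-2}$,

$$\mathbb E[Zv^2]\le2\mathbb E[Z(\bar Y-G)^2]+2\mathbb E[Ze^2]=O(c^3n^{-3/2}+c^5/n)=O(c^4/n).$$

Therefore $\mathbb E\Delta_1=-A_1\mathbb Ev+w^\circ+O(c^4/n)$. Using (11) for $i\ge2$ in (10), we obtain

$$\mathbb E\bar u(k)-w^\circ=-\sum_iA_i\mathbb Ev(k-i)+O(c^4/n).$$

As $\Lambda=O(c^3)$, Lemma A.3 gives

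$$|\mathbb E\bar u(k)-w^\circ|\le O(c^3)(|G|+|w^\circ|)+O(c^4/n)\le\tfrac23|G-w^\circ|+O(c^4/n).$$

*Case 2: $|G|>n^{-1/2}$.* If $|G|\le2c$, then (8) and (10) give $|\mathbb E\bar u|=O(c^3)|G|$. If $|G|>2c$, then $|\mathbb E\bar u|\le c$. For small $c$, we thus have $|\mathbb E\bar u|\le|G|/2$ and $|w^\circ|\le|G|/10$. Hence $|\mathbb E\bar u-w^\circ|\le\frac23|G-w^\circ|$.

In both cases, (12) holds with $F(w)=\frac12(w-w^\circ)^2$, $\lambda'=2/3$ and $\delta=O(c^4/n)$. The conclusion follows from (13). ∎

### C. Proof of Theorem II.3

From now on, constants may depend on the whole problem, but not on $t$ or $K$.

*Step 1: Reset words.* Fix $j$. Call $y_1,\dots,y_\ell$ a *$\delta$-word* if consecutive points are more than $c_j+2\delta$ apart and no ball of radius $c_j+\delta$ contains all the points. Moving each point by at most $\delta'\le\delta$ leaves a $(\delta-\delta')$-word.

After reading a $0$-word, the rule $\mathcal T_j$ holds $y_\ell$, whatever it held before. Indeed, some letter must be accepted, since otherwise all letters lie within $c_j$ of the old value. Every later letter is then accepted too.

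Suppose that $R_j(w)>c_j$. By compactness of closed balls, some finite subset $Q$ of the support lies in no ball of radius $c_j$. Choose $Q$ minimal, and join two of its points when they are more than $c_j$ apart.

This graph is connected. Otherwise $Q$ splits into nonempty sets $Q_1,Q_2$ with all cross distances at most $c_j$. By minimality, $Q_1\subset B(a,c_j)$ for some $a$. Projecting $a$ onto the convex hull of $Q_1$ preserves this inclusion. Once $a$ is in that hull, convexity also gives $Q_2\subset B(a,c_j)$, a contradiction.

A walk through all of $Q$ is therefore a $3\delta$-word for some $\delta>0$. Its letters are support points, so consecutive gradient samples at $w$ form a $2\delta$-word with positive probability. By mean-square continuity, they form a $\delta$-word with probability bounded away from zero on a neighborhood of $w$.

Cover $\mathcal W$ by finitely many such neighborhoods, and split the samples into disjoint blocks. We obtain $\delta>0$ and $\vartheta<1$ such that, for all $j$ and $w\in\mathcal W$,

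$$\mathbb P(K\text{ consecutive samples at }w\text{ contain no }\delta\text{-word})\le C\vartheta^K. \tag{15}$$

*Step 2: Comparing two runs.* Let $w\in\mathcal W$ and $y(\tau)=g_j(w,\xi_j(\tau))$ for $t-K<\tau\le t$. Let $y'(\tau)$ be any random vectors, and put $d=\max_\tau\|y'(\tau)-y(\tau)\|$. Run $\mathcal T_j$ on each sequence, from arbitrary initial values or with the first input accepted. We claim that the two runs end by holding inputs with the same index, except on an event $\mathcal B$ with

$$\mathbb P(\mathcal B)\le C\big(\vartheta^K+K^2\|d\|_2^{2/3}\big). \tag{16}$$

Put $\epsilon=\|d\|_2^{2/3}$. We may assume $0<\epsilon\le\delta$, since the case $\epsilon=0$ follows from (15) and the case $\epsilon>\delta$ is trivial. Let $\mathcal B$ be the event that at least one of the following occurs:

- the sequence $y$ contains no $\delta$-word;
- $d>\epsilon$;
- the distance between some two terms of $y$ is within $2\epsilon$ of $c_j$.

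The bound follows from (15), Chebyshev's inequality and Assumption II.3 2). Outside $\mathcal B$, both runs reset at the end of the word and make identical decisions afterwards. This proves the claim.

Each run always holds a value within $c_j$ of its current input. Hence the final held values differ by at most $2c1_{\mathcal B}+d$.

*Step 3: Decomposing the update.* Let $\chi_j^K(t;w)$ be the final held value for the sequence $y$ when its first input is accepted. By Proposition II.1, it has the law of $g_j(w,\xi_j)$, for every $w$. Take $w=z(t-K)$ and write

$$\hat g(t)=\nabla f(z(t-1))+\zeta(t)+e(t),\qquad \zeta(t)=\frac1n\sum_j\chi_j^K(t;w)-\nabla f(w). \tag{17}$$

Then $\mathbb E[\zeta(t)\mid\mathcal F_{t-K}]=0$ and $\|\zeta(t)\|_2\le\sigma$.

Device $j$ applies $\mathcal T_j$ to the inputs $y_j'(\tau)=(w-w_j(\tau))/\eta$, and finally holds $\hat g_j(t)+(w-z(t-1))/\eta$. Put

$$D=\max_{j,\ t-K<\tau\le t}\big(\|z(\tau-1)-w\|+\|y_j'(\tau)-y_j(\tau)\|\big).$$

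Suppose that $K\gamma(t-K)\le1$. By (2) and the discrete Gronwall inequality, each $z(\tau-1)-w$ has conditional $L^2$ norm at most $CK\gamma(t-K)(1+\|w-w^*\|)$. Mean-square smoothness then gives

$$\mathbb E[D^2\mid\mathcal F_{t-K}]\le CK^3\gamma(t-K)^2(1+\|w-w^*\|^2). \tag{18}$$

Apply Step 2 conditionally to each device, and take the union of the exceptional events. When $w\notin\mathcal W$, take the exceptional event to be the whole space. We obtain

$$\|e(t)\|\le2c1_{\mathcal B}+CD,\qquad \mathbb P(\mathcal B\mid\mathcal F_{t-K})\le C\big(\vartheta^K+K^3\gamma(t-K)^{2/3}\big)+1_{\{w\notin\mathcal W\}}. \tag{19}$$

*Step 4: Convergence.* By (2), $\hat g(t)-\nabla f(z(t-1))$ is a martingale difference with bounded variance plus a term of norm at most $c$. Lemma A.2 gives $\limsup\|z(t)-w^*\|\le c/s$ almost surely. Hence $z(t)\in\mathcal W$ eventually.

Fix $K$ and put $e'(t)=e(t)1_{\{z(t-K)\in\mathcal W\}}$. The series

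$$\sum_t\alpha(t)\big(\zeta(t)+e'(t)-\mathbb E[e'(t)\mid\mathcal F_{t-K}]\big)$$

converges almost surely, because it splits by residues modulo $K$ into $L^2$-bounded martingales. By (18) and (19), $\limsup_t\|\mathbb E[e'(t)\mid\mathcal F_{t-K}]\|\le C\vartheta^K$. Lemma A.2 now gives $\limsup\|z(t)-w^*\|\le C\vartheta^K/s$. Since $K$ is arbitrary, $z(t)\to w^*$.

For $K\ge2$, the frozen run accepts its last input with probability exactly $r_j(w)$, by Proposition II.1. Outside $\mathcal B$, the device makes the same decision. The function $r_j$ is continuous at $w^*$ by Assumption II.3 2). Letting $t\to\infty$ and then $K\to\infty$ gives the upload rate. ∎

### D. Proof of Theorem II.4

Let $o$ be the circumcenter, and put $R_1=\max\{R,\sqrt{c_1^2-R^2}\}<c_1$. Choose $0<\epsilon<\min\{R,c_1-R_1\}$. The ball $B_0=B(o,\epsilon)$ has positive $\pi$-measure. Choose a ball $B_1\subset B_0$ of positive radius whose center differs from the conditional mean of $\pi$ on $B_0$.

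Define a random modification of a sample. If the sample lies in $B_0$, replace it with probability $1/2$ by a uniform point of $B_1$. Let $\pi'$ be the resulting law. Then $\pi\le2\pi'$, the circumradii agree, and the means differ. The two problems thus have different optima. A bounded density remains bounded.

Suppose that a server rule converges almost surely to the optimum under $\pi$. For $t\ge2$, device 1 uploads exactly when $\|\xi_1(t)-x(t)\|>c_1$, where

$$x(t)=\frac{\hat w_1(t-1)-(1-\eta)z(t-1)}{\eta}.$$

We claim that $\limsup\|x(t)-o\|\le R_1$ almost surely.

If there are infinitely many uploads, let $\tau$ be the last one before $t$. Then

$$x(t)=\xi_1(\tau)+(1-\eta)\big(z(\tau-1)-z(t-1)\big)/\eta.$$

The second term tends to zero, so the limit superior is at most $R$.

If there are finitely many uploads, $x(t)$ converges to some $x$. Almost surely, every support point is a cluster point of the samples. Hence the support lies in $B(x,c_1)$. The circumcenter lies in the convex hull of the support points at distance $R$ from it. One such point $y$ therefore satisfies $(y-o)^\top(x-o)\le0$. This gives $c_1^2\ge R^2+\|x-o\|^2$ and proves the claim.

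Consequently, for some deterministic $t_0$, the event

$$\mathcal E=\{B_0\subset B(x(t),c_1)\text{ for all }t>t_0\}$$

has positive probability. Modify the samples of device 1 independently in all rounds after $t_0$. On $\mathcal E$, a sample in $B_0$ causes silence both before and after modification. By induction, all uploads and broadcasts are unchanged.

With the modified samples, $z(t)$ thus converges to the optimum for $\pi$ with positive probability. The law of the modified data is at most $2^{t_0}$ times the law of the data under $\pi'$. The same event therefore has positive probability under $\pi'$, where this limit is wrong. ∎

### E. Proof of Theorem II.5

Use (17) with $K=K_t=\lceil\log^2t\rceil$, for large $t$. Lemma A.1 and Markov's inequality give $\mathbb P(z(t-K)\notin\mathcal W)=O(t^{-\nu})$. By (18) and (19),

$$\mathbb E\|e(t)\|\le t^{-2\nu/3+o(1)},\qquad \|\mathbb E[e(t)\mid\mathcal F_{t-K}]\|_2=O(t^{-\nu/2}),\qquad \|e(t)\|_2=O(1). \tag{20}$$

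Put $V(t)=\mathbb E\|z(t)-w^*\|^2$. Since $\|z(t-1)-z(t-K)\|_2=O(Kt^{-\nu})$, conditioning on $\mathcal F_{t-K}$ gives

$$\big|\mathbb E[(z(t-1)-w^*)^\top(\zeta(t)+e(t))]\big|\le C\sqrt{V(t-1)}\,t^{-\nu/2}+CKt^{-\nu}.$$

Strong convexity then yields $V(t)\le(1-s\alpha(t))V(t-1)+C\alpha(t)Kt^{-\nu}$. As $\nu<1$, it follows that $V(t)=O(t^{-\nu}\log^2t)$.

Sum (17) up to $T$. Three contributions are $o(\sqrt T)$ in $L^1$:

- The sum $\sum\hat g(t)=\sum(z(t-1)-z(t))/\alpha(t)$ has norm at most $T^{\nu/2+o(1)}$, by summation by parts.
- The linearization error of $\nabla f$ is $O(\sum V(t))\le T^{1-\nu+o(1)}$.
- The sum $\sum e(t)$ has norm at most $T^{1-2\nu/3+o(1)}$ by (20), and $\nu>3/4$.

Ignoring finitely many initial terms, we obtain

$$H\sum_{t\le T}(z(t)-w^*)=-\sum_{t\le T}\zeta(t)+o_P(\sqrt T). \tag{21}$$

Let $\zeta^*(t)=\frac1n\sum_j\chi_j^K(t;w^*)$. Apply (16) at $w^*$, with $y'(\tau)=g_j(z(t-K),\xi_j(\tau))$. Here $\|d\|_2^2\le KL^2V(t-K)$, so

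$$\mathbb E\|\zeta(t)-\zeta^*(t)\|^2\le t^{-\nu/3+o(1)}.$$

The difference has conditional mean zero given $\mathcal F_{t-K}$. Terms up to time $T$ that are at least $K_T$ apart are therefore uncorrelated, and their sum has second moment $o(T)$.

By (15) and the Borel–Cantelli lemma, $\chi_j^K(t;w^*)=\chi_j^t(t;w^*)$ for all large $t$. The right side is the chain started in round 1. It is stationary by Proposition II.1 and uniformly ergodic by (15). The chains of different devices are independent.

For a stationary uniformly ergodic chain, every square-integrable function satisfies the central limit theorem, with variance equal to the sum of its autocovariances [15, Sec. 5]. Applying this to linear functions and using (21) proves the limit law.

For the covariance bounds, let $P$ be the transition operator of $\chi_j$. It is self-adjoint by Proposition II.1. For centered square-integrable $\phi$, symmetrization gives

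$$\langle\phi,P\phi\rangle=\tfrac12\mathbb E\big[(\phi(Y_j)-\phi(Y_j'))^21_{\{\|Y_j-Y_j'\|\le c_j\}}\big]\in\big[0,\ 2\kappa_j\langle\phi,\phi\rangle\big].$$

Hence $0\le\langle\phi,P^k\phi\rangle\le(2\kappa_j)^{k-1}\langle\phi,P\phi\rangle$ for $k\ge1$. For $\phi(y)=a^\top(y-\mathbb EY_j)$, we have $2\langle\phi,P\phi\rangle=a^\top N_ja$. Summing over $k$ gives both bounds. ∎

### F. Useful Lemmas

**Lemma A.1:** Under Assumption II.1, if $\alpha(t)\to0$, then $z(t)$ and $\hat g_j(t)$ are bounded in $L^2$. If $\alpha(t)=\eta t^{-\nu}$ with $0<\nu<1$, then $\mathbb E(\|z(t)-w^*\|-c/s)_+^2=O(t^{-\nu})$.

*Proof:* The function $\Phi(w)=(\|w-w^*\|-c/s)_+^2$ has a $2$-Lipschitz gradient. Strong convexity gives $\nabla\Phi^\top(\nabla f+b)\ge2s\Phi$ whenever $\|b\|\le c$. By (2),

$$\mathbb E\Phi(z(t))\le\big(1-2s\alpha(t)+C\alpha(t)^2\big)\mathbb E\Phi(z(t-1))+C\alpha(t)^2 .$$

Both assertions follow by induction. ∎

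**Lemma A.2:** Let $z(t)=z(t-1)-\alpha(t)(\nabla f(z(t-1))+\omega(t)+b(t))$, where $0<\alpha(t)\to0$ and $\sum\alpha=\infty$. If $\sum\alpha(t)\omega(t)$ converges and $\limsup\|b(t)\|\le\beta$, then $\limsup\|z(t)-w^*\|\le\beta/s$.

*Proof:* Put $\tilde z(t)=z(t)-\sum_{i>t}\alpha(i)\omega(i)$, so that $\tilde z-z\to0$. Strong convexity and smoothness give

$$\|\tilde z(t)-w^*\|\le\big(1-\alpha(t)(s-o(1))\big)\|\tilde z(t-1)-w^*\|+\alpha(t)(\beta+o(1)).$$

The conclusion follows because $\sum\alpha=\infty$. ∎

**Lemma A.3:** Let $a_i\ge0$ and $\sum_ia_i=\Lambda<1$. If a bounded sequence satisfies $y_k\le y+\sum_{i=1}^{k-1}a_iy_{k-i}+o(1)$ with $y\ge0$, then $y_k\le y/(1-\Lambda)+o(1)$. This holds uniformly over any family for which the hypotheses are uniform.

*Proof:* Let $m_k$ be the supremum of $(y_k-y/(1-\Lambda))_+$ over the family. Then $m_k\le\sum_{i<k}a_im_{k-i}+o(1)$, so $\limsup m_k\le\Lambda\limsup m_k$. ∎
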